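\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Oracle Bounds for Tracking Drifting Solutions of Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A solution moves in a known compact convex subset of $\R^n$, and at each of $N$ steps a method receives one vector of norm at most one, oriented toward that solution. We show that a known speed limit $\sigma$ allows a mean gap $O(\sqrt n\,\sigma)$, apart from an initial transient, and that this order is optimal for small $\sigma$. The usual sharp penalty iteration has worst-case mean gap of order at least $\sqrt\sigma$ for all step sizes. If the motion is unknown and violations of orientation are charged at twice their size, the optimal cost per unit of path length for deterministic methods on the unit ball is $\Theta(\sqrt n+\ln N)$ for $N\ge2n$. The upper bounds apply to non-stationary bounded monotone variational inequalities with a fixed finite penalty constant. They count oracle calls; the method is not claimed to be computationally efficient.
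\end{abstract}

\section*{Introduction}

Nurminski \cite{N} treats a variational inequality (VI) by adding to its operator a finite multiple of a sharp penalty mapping. The sum is discontinuous and need not be monotone, but outside a small ball it is \emph{oriented} toward the solution. This suffices for approximate convergence of a subsequence of
\begin{equation}\label{iter}
x^{t+1}=x^t-\theta_tg^t ,
\end{equation}
where $g^t$ is a value of the penalized operator at $x^t$. The same paper traces superiorization back to non-stationary problems, in which the change of the problem plays the part of the perturbation, and asks for a wider choice of tracking algorithms. The results recalled there require the changes to vanish faster than the step sizes. Our subject is the price of changes that keep a finite value.

Let $u^t$ be the solution at time $t$ and call $\ell_t=\ip{g^t}{x^t-u^t}$ the gap. Orientation means $\ell_t\ge0$. For convex minimization the gap majorizes the error in the objective. The method never observes it. If $\|g^t\|\le1$ and the solution moves with speed $\sigma$ in a set of diameter $D$, the projected form of (\ref{iter}) attains a long-run mean gap $O(\sqrt{\sigma D})$ \cite{Zink}. Yang, Zhang, Jin and Yi \cite{Yang} obtained objective errors linear in the path length when each objective is revealed completely, or is smooth with zero gradient at the solution. For sign feedback on an interval, Paes Leme, Sivan, Teng and Worah \cite{PL} proved a linear bound for known speed, and one with logarithmic factors for unknown motion.

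For a solution at rest the question is the cutting-plane game of Gollapudi et al.\ \cite{Goll}. Cai et al.\ \cite{Cai} bounded the total gap by $O(nD)$. Gupta et al.\ \cite{Gupta} reached the optimal $O(\sqrt n\,D)$ in polynomial time, following Sakaue's bound for online inverse optimization \cite{Sak1}. See also \cite{Zhou}, and \cite{Sak2} for answers that violate orientation. Sellke's theorem on chasing convex bodies \cite{Sellke} does allow motion, with ratio $O(\min\{n,\sqrt{n\ln N}\})$, but there a whole set is revealed and the cost is the distance travelled.

Our main result, Theorem~\ref{main}, gives for any prescribed $\tau_1,\dots,\tau_N>0$ a deterministic method such that, for all answers of norm at most one and all paths in a given compact convex set,
\begin{equation}\label{bound}
\sum_{t=1}^N\ell_t^+\le2\sum_{t=1}^N\ell_t^-+C\,\Psi(u),\qquad
\Psi(u)=\sum_{t=1}^N\Bigl(\tau_t+r_t\sqrt n+r_t\ln^+\frac{r_t}{\tau_t}\Bigr).
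\end{equation}
Here $r_t=\|u^t-u^{t-1}\|$ and $C$ is an absolute constant. Known bounds on $r_t$ thus give the factor $\sqrt n$ with no logarithm. Unknown motion gives $\sqrt n+\ln N$: the costs of dimension and horizon add rather than multiply. In particular, up to horizons $e^{\sqrt n}$ a unit of unknown motion costs only a constant times as much as a unit of initial uncertainty. Theorem~\ref{lower} shows that both factors are sharp. If all answers are exactly oriented, our lower bound has $\ln N/\ln\ln N$ in place of $\ln N$.

We reduce (\ref{bound}) to a martingale inequality by a fixed point argument, in the manner of defensive forecasting \cite{Vovk}, and by sequential symmetrization with an offset \cite{RS}. The inequality is proved with a cascade of stationary Gaussian vectors, each of which absorbs most of a random input and hands a much rarer input to the next. The idea of preserving a Gaussian law through one-dimensional moves comes from the discrepancy walk of Liu, Sah and Sawhney \cite{LSS}. The cascade and the estimate of its conditional means are the new ingredients.

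\section{Notations and preliminaries}

Norms are Euclidean for vectors and spectral for matrices, $B$ is the closed unit ball of $\R^n$, and $z^\pm=\max\{\pm z,0\}$. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$.

\begin{definition}
A tracking problem is given by a compact convex set $\Omega\subset\R^n$ of diameter $D>0$, a point $u^0\in\Omega$ and a horizon $N$. At step $t$ a method chooses $x^t\in\Omega$ as a function of $g^1,\dots,g^{t-1}$ and then receives an arbitrary answer $g^t\in B$. A path is any $u=(u^1,\dots,u^N)\in\Omega^N$. Its length is $V=\sum_{t=1}^Nr_t$.
\end{definition}

We denote by $\E_A$ the expectation conditional on an event $A$. If $\PP(A)\ge e^{-k}$, Jensen's inequality gives
\begin{equation}\label{cond}
\E_AX\le k+\ln\E e^X .
\end{equation}
In particular, let $X_t$ be adapted to a filtration $(\cH_t)$, and let $\E[e^{X_t}\mid\cH_{t-1}]\le1+c_t$ with predictable $c_t$. Then
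\begin{equation}\label{cond2}
\E_A\sum_tX_t\le k+\E_A\sum_tc_t .
\end{equation}

The following numbers, indexed by $j\ge1$, are fixed throughout:
\begin{gather*}
L_1=256,\quad L_{j+1}=L_j^2,\quad \beta_1=1,\quad\beta_{j+1}=e^{-\sqrt{L_j}},\quad \kappa_j=1+2^{1-j},\\
\alpha=\Bigl(576\sum_jL_j^2\beta_j\Bigr)^{-1},\qquad
\epsilon_j=2\alpha^2\beta_j^2,\qquad \rho_j=8\alpha^2\beta_j .
\end{gather*}
They satisfy
\begin{equation}\label{par}
\frac{\epsilon_j}{\rho_j}=\frac{\beta_j}4,\qquad 2^{-j}L_j\ge8\sqrt{L_j},\qquad
\sum_j4\rho_j\le1,\qquad\sum_j12L_j^2\rho_j=\frac\alpha6 .
\end{equation}

\begin{definition}
A mark of level $j$ is a random pair $(w,\iota)\in\R\times\{0,j,j+1,\dots\}$ such that $w$ is symmetric, $w=0$ whenever $\iota\ne0$, and
\[
\PP(\iota=i)=\rho_i\quad(i\ge j),\qquad \E(\cosh\kappa_jw-1)\le\epsilon_j .
\]
A system of level $j$ consists of a filtration $(\cF_t)_{t=0}^N$, $\cF_{t-1}$-measurable unit vectors $g^t\in\R^n$, and $\cF_t$-measurable marks $(w_t,\iota_t)$ of level $j$, each independent of $\cF_{t-1}$.
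\end{definition}

One may think of $w_t$ as an input along $g^t$. The label $\iota_t=i$ permits the $i$-th stage of the cascade to discharge along $g^t$.

\section{Gaussian reservoirs}

In this section the level $j$ is fixed, and we omit it from $L,\beta,\kappa,\epsilon,\rho$. Let $\gamma$ be the law $\mathcal N(0,L^2)$. For a mark put $w^\circ=w\one_{|w|\le L}$ and $\iota'=\iota\one_{\iota>j}$. We begin with a single step in dimension one.

\begin{lemma}\label{step}
Let $(w,\iota)$ be a mark of level $j$, let $y\sim\gamma$, and let $U$ be uniform on $[0,1]$, all three independent. There are measurable functions $\tilde y,w',h,\omega,\delta$ of $(y,w,\iota,U)$ such that
\begin{enumerate}
\item[(a)] $(w',\iota')$ is a mark of level $j+1$, and $\tilde y\sim\gamma$ is independent of $(w',\iota',h)$;
\item[(b)] $h$ is symmetric, $|h|\le L$ and $\E(\cosh h-1)\le2\epsilon$;
\item[(c)] $\omega$ has mean zero for each fixed $(y,w,\iota)$, and $|\delta|\le6L^2\one_{\iota=j}$;
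\item[(d)] $w-w'=\tilde y-y-\omega+\delta$ and $\tilde y=y\one_{\iota\ne j}+\omega+w^\circ-h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $w$ restricted to $\{\iota=0,\ |w|\le L\}$, and let $m$ be its mass. Put $\rho'=\rho\,\PP(|y|\le6L^2)\ge2\epsilon$ and $\pi_0=2\epsilon/(\cosh\kappa L-1)\le\epsilon$. Let $\chi$ be the uniform law on $\{-L,L\}$. Define a symmetric signed measure $\zeta$ of mass one by
\begin{equation}\label{pool}
\gamma*\nu+\rho'\zeta=(m+\rho'-\pi_0)\gamma+\pi_0\,\gamma*\chi .
\end{equation}
The density of $\rho'\zeta$ with respect to $\gamma$ at $z$ is at least
\[
\rho'-\pi_0+\pi_0e^{-1/2}\cosh\frac zL-\int\Bigl(\cosh\frac{wz}{L^2}-1\Bigr)d\nu(w).
\]
For $|z|\le\kappa L^2$ the integral is at most $\epsilon$. For larger $|z|$ the ratio $(\cosh(wz/L^2)-1)/(\cosh\kappa w-1)$ increases with $|w|$, because $x\coth x$ increases on $(0,\infty)$. The integral is then at most $(\pi_0/2)\cosh(z/L)$. Hence $\zeta$ is a probability measure.

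We distinguish three cases. The variables $h,\omega,\delta$ are zero unless stated otherwise.

\emph{Case A: $\iota>j$ or $|w|>L$.} Put $\tilde y=y$ and $w'=w$.

\emph{Case B: $\iota=j$ and $|y|>6L^2$.} Draw a fresh $\omega\sim\gamma$, and put $\tilde y=\omega$ and $w'=y$.

\emph{Case C: the remaining outcomes.} If $\iota=0$, put $y^\sharp=y+w$. If $\iota=j$, draw a fresh $\omega\sim\zeta$, and put $y^\sharp=\omega$ and $\delta=y$. The law of $y^\sharp$ restricted to Case C is (\ref{pool}). By disintegration we can therefore split $y^\sharp=\tilde y+h$ so that, conditionally on Case C, $\tilde y\sim\gamma$ is independent of $h\in\{0,\pm L\}$. Each of the values $h=\pm L$ has unconditional probability $\pi_0/2$. Put $w'=h$.

Statements (b), (c), (d) and the independence in (a) follow by inspection of the cases, as does the symmetry of $w'$. For $\kappa'=\kappa-2^{-j}$ and $x\ge L$ we have $\cosh\kappa'x-1\le e^{-2^{-j}L}(\cosh\kappa x-1)$. So Cases A and C contribute at most $3\epsilon e^{-2^{-j}L}$ to $\E(\cosh\kappa'w'-1)$. Case B contributes at most $\rho e^{-6L^2}\E e^{3|y|}\le2\rho e^{-3L^2/2}$. By (\ref{par}) the total is at most $22\alpha^2e^{-8\sqrt L}\le\epsilon_{j+1}$.
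\end{proof}

We now apply this step backward in time. Take a system of level $j$, and adjoin $Z_{N+1}\sim\mathcal N(0,L^2I)$ and uniform variables $U_1,\dots,U_N$, independent of each other and of $\cF_N$. For $t=N,\dots,1$ evaluate the functions of Lemma~\ref{step} at $(y_t,w_t,\iota_t,U_t)$, where
\[
y_t=\ip{g^t}{Z_{t+1}},\qquad Z_t=Z_{t+1}+(\tilde y_t-y_t)g^t .
\]
We call $(Z_t)$ the \emph{reservoir} of the system. It is large, but only its conditional mean $Y_t=\E[Z_t\mid\cF_N]$ enters the estimates.

\begin{lemma}\label{res}
The vector $Z_t$ has law $\mathcal N(0,L^2I)$ and is independent of $\cF_{t-1}$. The filtration $\cF'_t=\sigma(\cF_t,Z_{t+1},U_1,\dots,U_t)$, the vectors $g^t$ and the marks $(w'_t,\iota'_t)$ form a system of level $j+1$. The variable $h_t$ is $\cF'_t$-measurable and independent of $\cF'_{t-1}$.

Moreover, let $z_t=a_t-\ip{g^t}{u^t}$, where $a_t$ is bounded and $\cF_{t-1}$-measurable, $u^t$ is bounded and $\cF_N$-measurable, and $u^0=0$. Then
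\begin{equation}\label{transfer}
\E\sum_tw_tz_t\le\E\sum_tw'_tz_t+6L^2\,\E\sum_t\one_{\iota_t=j}|z_t|+\E\sum_t\|Y_t\|\,r_t .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $Z_{t+1}\sim\mathcal N(0,L^2I)$ is independent of $\cF_t$, and condition on $(\cF_{t-1},U_1,\dots,U_{t-1})$. The part of $Z_{t+1}$ orthogonal to $g^t$, the number $y_t$, the mark and $U_t$ are then independent. By Lemma~\ref{step}(a), $Z_t$ is conditionally $\mathcal N(0,L^2I)$ and independent of $(w'_t,\iota'_t,h_t)$, whose law does not depend on the conditioning. Backward induction proves all the independence statements. Both $Z_t$ and $(w'_t,\iota'_t,h_t)$ are $\cF'_t$-measurable, so in particular $(\cF'_t)$ increases.

For (\ref{transfer}), multiply the first identity in Lemma~\ref{step}(d) by $z_t$. Since $U_t$ is independent of $(\cF_N,Z_{t+1})$, we have $\E[\omega_t\mid\cF_N]=0$. Both $y_t$ and $\tilde y_t$ are centered given $\cF_{t-1}$, so $\E(\tilde y_t-y_t)a_t=0$. Finally,
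\[
\sum_t(\tilde y_t-y_t)\ip{g^t}{u^t}=\sum_t\ip{Z_t}{u^t-u^{t-1}}-\ip{Z_{N+1}}{u^N},
\]
and this has expectation $\E\sum_t\ip{Y_t}{u^t-u^{t-1}}$. The bound on $\delta_t$ completes the proof.
\end{proof}

The path may move precisely when $Y_t$ is unusually large. We therefore need to estimate $Y_t$ on rare events.

\begin{lemma}\label{tail}
Let $1\le s\le N$, $k\ge\max\{2,\sqrt n\}$, and let $A\in\cF_N$ have $\PP(A)\ge e^{-k}$. Then
\[
\E_A\|Y_s\|\lesssim
\begin{cases}
k&\text{always},\\
k^{7/8}+\beta^{1/4}k&\text{if }L\le k^{1/4},\\
\beta^{1/4}k&\text{if }L>(2k)^4 .
\end{cases}
\]
\end{lemma}

\begin{proof}
All time indices run from $s$ to $N$.

\emph{Step 1: a linear formula.} Define the projections $\Pi_t=I-\one_{\iota_t=j}\,g^t(g^t)^{\top}$, the products $\Pi_{s,t}=\Pi_s\cdots\Pi_{t-1}$ with $\Pi_{s,s}=I$, and $\eta_t=\Pi_{s,t}g^t$. The vector $\eta_t$ is $\cF_{t-1}$-measurable and $\|\eta_t\|\le1$. The second identity in Lemma~\ref{step}(d) gives $Y_t=\Pi_tY_{t+1}+d_tg^t$, where $d_t=w_t^\circ-\E[h_t\mid\cF_N]$. As $Y_{N+1}=0$,
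\begin{equation}\label{lin}
\Pi_{s,t}Y_t=\sum_{i\ge t}d_i\eta_i .
\end{equation}
Put $\Sigma=\sum_t\eta_t\eta_t^\top$. Since $\one_{\iota_t=j}\eta_t\eta_t^\top=\Pi_{s,t}\Pi_{s,t}^\top-\Pi_{s,t+1}\Pi_{s,t+1}^\top$, we have
\[
\sum_t\one_{\iota_t=j}\eta_t\eta_t^\top\preceq I,\qquad\text{and so}\qquad\E\tr\Sigma\le n/\rho .
\]
Let $W=\sum_t(\rho/2-\one_{\iota_t=j})\eta_t\eta_t^\top\succeq\rho\Sigma/2-I$. For $x\in[0,1]$ we have $\E\exp((\rho/2-\one_{\iota_t=j})x)\le1$. Successive conditioning gives $\E e^{\tr W}\le1$. With the Golden--Thompson inequality $\tr e^{H+H'}\le\tr(e^He^{H'})$ for symmetric matrices, it also gives $\E\tr e^W\le n$. By (\ref{cond}),
\begin{equation}\label{Sig}
\E_A\tr\Sigma\le\frac{2(n+k)}\rho\le\frac{4k^2}\rho,\qquad
\E_A\|\Sigma\|\le\frac{2(1+k+\ln n)}\rho\le\frac{6k}\rho .
\end{equation}

\emph{Step 2: splitting the input.} For a real sequence $q$ define the seminorm $S(q)=\max_t\|\sum_{i\ge t}q_i\eta_i\|$, and let $b=\min\{L,k\}$. We claim that $d=p+q$ with
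\begin{equation}\label{split}
\E_A\|p\|_1\le4k,\qquad\E_AS(q)\lesssim\sqrt{bk}+\sqrt\beta\,k .
\end{equation}
Let $(v_t,\cH_t)$ stand for either $(w_t^\circ,\cF_t)$ or $(h_t,\cF'_t)$. In both cases $v_t$ is symmetric, $\cH_t$-measurable and independent of $\cH_{t-1}$, with $|v_t|\le L$ and $\E(\cosh v_t-1)\le2\epsilon$. It suffices to split $v$ as in (\ref{split}) with $2k$ in place of $4k$. Indeed, $A$ and the $\eta_t$ are $\cF_N$-measurable, so conditioning on $\cF_N$ preserves both bounds by Jensen's inequality.

Put $\phi_t=\min\{v_t^2\|\eta_t\|^2,\ b|v_t|\|\eta_t\|\}$. From $e^x-1\le xe^x$ and $v^2e^{|v|/2}\lesssim\cosh v-1$ we get
$\E[e^{\phi_t/(2b)}-1\mid\cH_{t-1}]\lesssim\epsilon\|\eta_t\|^2/b$.
Thus (\ref{cond2}), (\ref{par}) and (\ref{Sig}) yield
\begin{equation}\label{phi}
\E_A\sum_t\phi_t\lesssim bk+\beta k^2 .
\end{equation}
Let $\hat v_t=v_t\one_{|v_t|\|\eta_t\|\le b}$. If $L\le k$, then $\hat v=v$. Otherwise $b=k$, and $\E_AS(v-\hat v)\le\E_A\sum_t\phi_t/b\lesssim k=\sqrt{bk}$.

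Let $\mu_t=\E_A[\hat v_t\mid\cH_{t-1}]$. Doob's $L^2$ inequality under $\PP(\cdot\mid A)$ and (\ref{phi}) give $\E_AS(\hat v-\mu)\lesssim\sqrt{bk}+\sqrt\beta\,k$.

To split $\mu$, let $\vartheta_t$ be the point of $[-1,1]$ nearest to $\mu_t/(4\epsilon)$. By symmetry, $\E[e^{\vartheta_t\hat v_t}\mid\cH_{t-1}]\le1+2\epsilon\vartheta_t^2$. Hence (\ref{cond2}) gives $\E_A\sum_t(\vartheta_t\mu_t-2\epsilon\vartheta_t^2)\le k$. For $p_t=\mu_t\one_{|\mu_t|>4\epsilon}$ this implies
\[
\E_A\sum_t\Bigl(\frac{|p_t|}2+\frac{(\mu_t-p_t)^2}{8\epsilon}\Bigr)\le k .
\]
So $\E_A\|p\|_1\le2k$. Also $S(\mu-p)\le\|\Sigma\|^{1/2}\|\mu-p\|_2$, whence $\E_AS(\mu-p)\lesssim\sqrt\beta\,k$ by (\ref{Sig}). This proves (\ref{split}).

\emph{Step 3: the three estimates.} The first follows from $\|Y_s\|\le\|p\|_1+S(q)$.

For the second, put $G_t=\ip{\eta_t}{\Pi_{s,t}Z_t}$. Given $\cF_{t-1}$, it is a centered Gaussian with variance at most $L^2\|\eta_t\|^2$. Hence $\E(e^{G_t^2/(4L^2)}-1)\le\E\|\eta_t\|^2$, and $\E\exp(\max_tG_t^2/(4L^2))\le1+n/\rho$. Suppose $L\le k^{1/4}$, so that $\ln(1+n/\rho)\lesssim k$. By Jensen's inequality and (\ref{cond}), the variable $G=\max_t|\ip{\eta_t}{\Pi_{s,t}Y_t}|$ satisfies
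\[
\E_AG\le\E_A\max_t|G_t|\lesssim L\sqrt k\le k^{3/4}.
\]
Let $T_t=\sum_{i\ge t}p_i\eta_i$. By (\ref{lin}),
\[
\|T_t\|^2-\|T_{t+1}\|^2\le2p_t\ip{\eta_t}{T_t}\le2|p_t|\,(G+S(q)).
\]
Summation gives $\|Y_s\|\le S(q)+\sqrt{2\|p\|_1(G+S(q))}$. The second estimate now follows from (\ref{split}) and the Cauchy--Schwarz inequality.

For the third, (\ref{lin}), orthogonality of martingale differences and $\E v_t^2\le4\epsilon$ give $\E\|Y_s\|^2\le16\epsilon\,\E\tr\Sigma\le4\beta n$. If $L>(2k)^4$, then $j\ge2$ and $\beta=e^{-L^{1/4}}\le e^{-2k}$. Therefore $\E_A\|Y_s\|\le2e^{k/2}\sqrt{\beta n}\le2\beta^{1/4}k$.
\end{proof}

\section{Tracking theory}

Passing through all the levels gives the inequality on which the method rests. The path in it may depend on the entire future.

\begin{lemma}\label{mart}
Let $(\cR_t)_{t=0}^N$ be a filtration, and let $\xi_t$ be an $\cR_t$-measurable uniform sign independent of $\cR_{t-1}$. Let $g^t\in B$ and the bounded reals $a_t$ be $\cR_{t-1}$-measurable. Let $u^t$ be bounded and $\cR_N$-measurable, with $u^0=0$. Then, for $z_t=a_t-\ip{g^t}{u^t}$ and any constants $\tau_t>0$,
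\[
\E\sum_t\Bigl(\xi_tz_t-\frac13\one_{\xi_t=1}|z_t|\Bigr)\lesssim\E\Psi(u).
\]
\end{lemma}

\begin{proof}
Append the coordinate $\sqrt{1-\|g^t\|^2}$ to $g^t$ and the coordinate $0$ to $u^t$. The $g^t$ become unit vectors of $\R^{n+1}$, and Lemma~\ref{tail} applies for $k\ge k_0=2\sqrt n$.

Create marks with fresh independent randomness. With probability $1/2$ put $(w_t,\iota_t)=(\alpha\xi_t,0)$. Otherwise put $w_t=0$ and, if $\xi_t=1$, choose $\iota_t=j$ with probability $4\rho_j$ for each $j\ge1$. In all other cases $\iota_t=0$. Since $\E(\cosh2w_t-1)=\sinh^2\alpha\le\epsilon_1$, adjoining the marks to the filtration gives a system of level 1. It satisfies
\[
\E[w_t\mid\cR_N]=\alpha\xi_t/2,\qquad\PP(\iota_t=j\mid\cR_N)=2\rho_j\one_{\xi_t=1}.
\]
Apply Lemma~\ref{res} at levels $1,\dots,J$ in turn, and let $Y_t^{(j)}$ be the conditional means at level $j$. A label $j$ stays unchanged until level $j$ is reached. So (\ref{transfer}) and (\ref{par}) give
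\begin{equation}\label{sum}
\frac\alpha2\,\E\sum_t\Bigl(\xi_tz_t-\frac13\one_{\xi_t=1}|z_t|\Bigr)
\le\E\sum_tR_tr_t+N\sqrt{2\epsilon_{J+1}}\,\max_t\|z_t\|_\infty ,
\end{equation}
where $R_t=\sum_{j\le J}\E[\,\|Y_t^{(j)}\|\mid\cR_N]$.

Let $k\ge k_0$, $A\in\cR_N$ and $\PP(A)\ge e^{-k}$. At most $\ln k$ levels have $L_j\le k^{1/4}$. At most six have $k^{1/4}<L_j\le(2k)^4$, because $\ln L_j$ doubles with $j$. Also $\sum_j\beta_j^{1/4}<\infty$. Lemma~\ref{tail} thus gives $\E_AR_t\le C_1k$ with an absolute constant $C_1$.

It follows that $\PP(R_t>C_1k)<e^{-k}$ for all $k\ge k_0$, since otherwise this event could serve as $A$. Hence $X=(R_t/C_1-k_0)^+$ satisfies $\E e^{X/2}\le2$. By Young's inequality $rx\le r\ln^+(r/\tau)+\tau e^x$,
\[
\E R_tr_t\le C_1\,\E\Bigl(k_0r_t+2r_t\ln^+\frac{r_t}{\tau_t}+4\tau_t\Bigr).
\]
Insert this into (\ref{sum}) and let $J\to\infty$.
\end{proof}

\section{Algorithms}

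\begin{definition}
A point $x\in\Omega$ and a finitely supported probability measure $\pi$ on $B$ form a balanced pair if $\int\ip g{x-y}\,d\pi(g)\le0$ for all $y\in\Omega$.
\end{definition}

Thus $x$ solves the VI on $\Omega$ for the mean answer. Fix a sufficiently large absolute constant $C$. On histories $H_t=(x^1,g^1,\dots,x^t,g^t)$ define, backward in time,
\begin{equation}\label{pot}
\begin{aligned}
\Phi_N(H_N)&=\max_{u\in\Omega^N}\Bigl\{\sum_t(\ell_t^+-2\ell_t^-)-C\Psi(u)\Bigr\},\\
\Phi_{t-1}(H_{t-1})&=\sup_{(x,\pi)\ \mathrm{balanced}}\int\Phi_t(H_{t-1},x,g)\,d\pi(g).
\end{aligned}
\end{equation}
All these functions are bounded and Lipschitz, since averages and suprema preserve both properties.

\begin{center}
\begin{algorithm}[H]
\KwData{The set $\Omega$, the point $u^0$, the horizon $N$, and $\tau_1,\dots,\tau_N>0$.}
\KwResult{Points $x^1,\dots,x^N\in\Omega$ satisfying (\ref{bound}).}
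\For{$t=1,\dots,N$}{
Choose $x^t\in\Omega$ with $\Phi_t(H_{t-1},x^t,g)\le\Phi_{t-1}(H_{t-1})$ for all $g\in B$\;
Receive $g^t$ and append $(x^t,g^t)$ to the history\;}
\caption{Tracking with one answer per step.}
\end{algorithm}
\end{center}

This is a conceptual algorithm: it makes one oracle call per step, but we give no efficient way to evaluate (\ref{pot}).

\begin{theorem}\label{main}
For every tracking problem and all $\tau_t>0$, Algorithm 1 is well defined and satisfies (\ref{bound}) for all answers $g^t\in B$ and all paths $u\in\Omega^N$. In particular, $\sum_t(\ell_t^+-2\ell_t^-)$ is at most
\begin{enumerate}
\item[(a)] $2C\sqrt n\sum_t\sigma_t$, if positive bounds $\sigma_t\ge r_t$ are known and $\tau_t=\sigma_t$;
\item[(b)] $C\bigl(D+(\sqrt n+\ln N)V\bigr)$ for every path, if $\tau_t=D/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that no admissible $x^t$ exists. Then the relatively open sets
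\[
O_g=\{x\in\Omega:\Phi_t(H_{t-1},x,g)>\Phi_{t-1}(H_{t-1})\},\qquad g\in B,
\]
cover $\Omega$. Take a finite subcover $(O_{g_i})$ and a subordinate continuous partition of unity $(\pi_i)$. By the Hartman--Stampacchia theorem \cite{HS}, a VI with a continuous operator on a nonempty compact convex set has a solution. For the operator $\sum_i\pi_i(x)g_i$ this gives a point $x$ that is balanced with the weights $\pi_i(x)$. Since $x\in O_{g_i}$ whenever $\pi_i(x)>0$, the corresponding average of $\Phi_t$ exceeds $\Phi_{t-1}(H_{t-1})$. This contradicts (\ref{pot}).

So the algorithm is well defined and $\Phi_N(H_N)\le\Phi_0$. It remains to prove $\Phi_0\le0$. Translate so that $u^0=0$. By (\ref{pot}), $\Phi_0$ is the supremum of $\E\Phi_N(H_N)$ over finite probability trees of the following kind: a balanced pair $(x^t,\pi^t)$ is a function of $g^1,\dots,g^{t-1}$, and $g^t$ is drawn from $\pi^t$. Fix such a tree, and at each leaf fix a maximizing path $u$.

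Generate $g^t$ by drawing $g^t_+,g^t_-$ independently from $\pi^t$, then drawing a uniform sign $\xi_t$, and putting $g^t=g^t_{\xi_t}$. Given $g^1,\dots,g^N$, the unused vector $g^t_{-\xi_t}$ still has law $\pi^t$. Balance therefore implies that $\tilde\ell_t=\ip{g^t_{-\xi_t}}{x^t-u^t}$ has $\E\tilde\ell_t\le0$. With $z_t^\pm=\ip{g^t_\pm}{x^t-u^t}$,
\[
\frac23(\ell_t^+-2\ell_t^-)-\tilde\ell_t=\ell_t-\frac13|\ell_t|-\tilde\ell_t
=\sum_\pm\Bigl(\pm\xi_tz_t^\pm-\frac13\one_{\pm\xi_t=1}|z_t^\pm|\Bigr).
\]
Apply Lemma~\ref{mart} to each of the two terms, with $\cR_{t-1}$ generated by all draws preceding $\xi_t$ and $\cR_N$ by all draws. We obtain $\E\sum_t(\ell_t^+-2\ell_t^-)\le C\,\E\Psi(u)$ for an absolute $C$, that is, $\Phi_0\le0$. Statements (a) and (b) follow from $r_t\le\sigma_t$ and $r_t\le D$.
\end{proof}

With $\sigma_1=D$, $\sigma_t=\sigma$ for $t\ge2$, and oriented answers, the mean gap is at most $2C\sqrt n\,(\sigma+D/N)$.

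We now return to VI problems. Let $X_t\subset\Omega$ be closed and convex. Let $F_t$ be a monotone set-valued operator on $\Omega$ with nonempty values of norm at most $M$. Let $u^t\in X_t$ be a solution: some $f^t_\star\in F_t(u^t)$ satisfies $\ip{f^t_\star}{y-u^t}\ge0$ for all $y\in X_t$. At $x^t$ we observe one $f^t\in F_t(x^t)$ and one sharp penalty vector $p^t$. This vector is zero if $x^t\in X_t$, and otherwise it is a unit vector with
\[
\ip{p^t}{x^t-y}\ge c\,\dist(x^t,X_t)\quad\text{for all }y\in X_t ,
\]
where $c\in(0,1]$ is known. In the terms of \cite{N}, $p^t$ lies in the $\epsilon$-strong polar cone with $\epsilon=c\,\dist(x^t,X_t)$. The direction from the projection of $x^t$ to $x^t$ has $c=1$.

\begin{corollary}
Under these assumptions put $\lambda=2M/c$ and run Algorithm 1 with $g^t=\frac c{3M}(f^t+\lambda p^t)$. Then
\[
\sum_t\Bigl(\ip{f^t}{x^t-u^t}^++M\dist(x^t,X_t)\Bigr)\le\frac{3CM}c\,\Psi(u).
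\]
The first summand may be replaced by $(\varphi_t(x^t)-\varphi_t(u^t))^+$ if $F_t=\partial\varphi_t$ with $\varphi_t$ convex, and by $\mu\|x^t-u^t\|^2$ if every $F_t$ is $\mu$-strongly monotone.
\end{corollary}

\begin{proof}
We have $g^t\in B$. Let $\Delta=\dist(x^t,X_t)$. Comparing $x^t$ with its projection on $X_t$ gives $\ip{f^t_\star}{x^t-u^t}\ge-M\Delta$. Hence $\ip{f^t}{x^t-u^t}\ge\mu\|x^t-u^t\|^2-M\Delta$, with $\mu=0$ in the monotone case. The penalty contributes at least $2M\Delta$. So $3M\ell_t/c$ majorizes each of the stated nonnegative summands, and (\ref{bound}) applies.
\end{proof}

No continuity of $F_t$ is used, and consecutive problems need have nothing in common except nearby solutions. We finish with the lower bounds.

\begin{theorem}\label{lower}
Let $\Omega=B$ and $u^0=0$. For every deterministic method and each of (a)--(c) there are answers and a path with the stated property.
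\begin{enumerate}
\item[(a)] If $0<\sigma\le2/n$ and $2n$ divides $N$: all $r_t\le\sigma$, all $\ell_t\ge0$, and $\sum_t\ell_t\ge\sqrt n\,\sigma N/4$.
\item[(b)] If $m\ge1$ is an integer and $N\ge2m^24^m$: $\sum_t(\ell_t^+-2\ell_t^-)\ge m(1+V)/6$.
\item[(c)] If $m\ge1$ is an integer and $N\ge2m(m+1)^m$: all $\ell_t\ge0$, and $\sum_t\ell_t\ge m(1+V)/6$.
\end{enumerate}
Consequently, for $N\ge2n$ the best constant $K$ for which a deterministic method guarantees $\sum_t\ell_t^+\le2\sum_t\ell_t^-+K(1+V)$ is $\Theta(\sqrt n+\ln N)$.
\end{theorem}

\begin{proof}
Since the method is deterministic, the path may be chosen after the run.

(a) Let $a=\sqrt n\,\sigma/2$ and divide time into blocks of $2n$ steps. In the first half of a block answer $0$, while the path travels to a point of $\{-a,a\}^n\subset B$. The distance is at most $n\sigma$. At the $i$-th step of the second half, answer the $i$-th coordinate vector if $x^t_i\ge0$ and its negative otherwise. Give the $i$-th coordinate of the destination the opposite sign. Each of these $n$ gaps is at least $a$.

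For (b) and (c) use only the first coordinate, denoted $x$. Fix $\Lambda>1$ and put $\delta=\Lambda^{-m}/2$. At the $i$-th step of a round answer $-1$ if $x\le\delta\Lambda^i$. Otherwise answer $+1$ and end the round. A round also ends after $m$ answers $-1$, and is then called complete. During a complete round place the path at $1$, so that every gap is at least $1/2$. After the last round keep the path fixed and answer $0$.

(b) Take $\Lambda=4$ and play $m/\delta$ rounds. During incomplete rounds keep the path at $0$. An incomplete round ending at step $i$ contributes at least $\delta4^i-2\delta\sum_{1\le l<i}4^l\ge\delta$. If no round is complete, the sum is at least $m$ and $V=0$. If $Q\ge1$ rounds are complete, it is at least $mQ/2$ and $V\le2Q$.

(c) Take $\Lambda=m+1$ and play $1/\delta$ rounds. During an incomplete round ending at step $i$ keep the path at $\delta\Lambda^{i-1}$. All gaps are nonnegative, and each round contributes at least $m/2$ times the position of the path. The sum $Q$ of these positions satisfies $Q\ge1$ and $V\le2Q$.

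Finally, one block of (a) with $\sigma=2/n$, followed by zero answers, has $V=1$ and gives $K\ge\sqrt n/2$. Combine this with (b) and Theorem~\ref{main}(b).
\end{proof}

For comparison, no choice of $\theta_t\ge0$ makes the error of (\ref{iter}) linear in the speed. Let $\sigma=1/m$ with $m$ even. On $\R^2$ take $\varphi_t(x)=|x_1|+\sqrt\sigma\,|x_2-b_t|$, where $b_t$ sweeps back and forth over $[0,1]$ with speed $\sigma$. Use subgradients with first coordinate $\pm1$, and let $\Theta$ be the sum of the step sizes between the $m$ iterates of one sweep. If $\sqrt\sigma\,\Theta\ge1/8$, then $|x_1^t|+|x_1^{t+1}|\ge\theta_t$ gives $\sum|x_1^t|\ge m\sqrt\sigma/16$ over that sweep. Otherwise $x_2^t$ varies by less than $1/8$, and the mean of $|x_2^t-b_t|$ is at least $1/8$. In both cases the mean gap over the sweep is at least $\sqrt\sigma/16$.

\section*{Conclusions}

One oriented vector per step suffices to follow a moving solution with a total gap linear in its path length, and a fixed finite sharp penalty extends this to moving constraints. The optimal factor is of order $\sqrt n$ under known speed limits. It is of order $\sqrt n+\ln N$ for unknown motion when violations of orientation are charged as in (\ref{bound}).

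The bounds concern sums of gaps and do not control every iterate. For a merely monotone operator a small gap need not mean closeness to a solution. The constant $C$ is large, and we do not know whether (\ref{bound}) is attainable in polynomial time. For exactly oriented answers and $\ln N\gg\sqrt n$, a factor of order at most $\ln\ln N$ remains between our upper and lower bounds.

\end{document}
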